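# Lifted Cover Inequalities for 0-1 Knapsack Problems: One Cut or Exponentially Many Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether branch-and-cut with variable branching and sequential lifted cover inequalities (LCIs) can be efficient on the knapsack instances for which LCIs are strong. Our main result is that, for each fixed ε > 0, it is strongly NP-hard to distinguish instances whose integrality gap is closed by one LCI from instances that need $2^{(1-\varepsilon)n}$ nodes even with every LCI of the knapsack constraint added. Here $n$ is the number of variables, and an optimal solution may be supplied with the input. For globally valid simple LCIs of all orders, we prove NP-hardness for one cut against $2^{n-n^{\varepsilon}}$ nodes, and strong NP-hardness for no branching against $2^{n^{\gamma}}$ nodes, where γ > 0 is a small constant.

---

Let $N$ be a set of $n$ items, and let

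$$z^*=\max\{cx : ax\le b,\ x\in\{0,1\}^N\}$$

be a knapsack problem with integer data, $c\ge 0$ and $0<a_j\le b$. We identify a set with its incidence vector and write $a(X)=\sum_{j\in X}a_j$. A *cover* is an infeasible set.

A sequential *lifted cover inequality* (LCI) starts from disjoint sets $C_1,C_2$ such that $|C_1|\ge2$ and $C_1$ is a minimal cover for the capacity $b-a(C_2)$. Fixing the variables of $C_2$ at 1 and those outside $C_1\cup C_2$ at 0 makes the *seed* $x(C_1)\le|C_1|-1$ valid. The fixed variables are then released one at a time.

Suppose that $\alpha x\le\alpha_0$ is the current inequality and $j$ is next. Let ζ be the maximum of $\alpha x$ over the feasible sets in which $x_j$ is changed and the other fixed variables keep their values. The sequence must be such that a set of this kind exists, and we call a maximizer a *witness* for $j$.

- If $j\notin C_2$, then $j$ is *lifted up* with coefficient $\alpha_0-\zeta$.
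- If $j\in C_2$, then $j$ is *lifted down* with coefficient $\zeta-\alpha_0$, and the right-hand side becomes ζ.

The final inequality has nonnegative integer coefficients and defines a facet of the knapsack polytope.[13,18] It is tight at every witness and at $(C_1\cup C_2)\setminus\{i\}$ for $i\in C_1$. Conversely, suppose that a valid inequality restricts to the seed and, for each $j$, is tight at a feasible set of the kind just described. Then, by induction, the lifting sequence produces that inequality.

An LCI is *simple* if $C_2=\emptyset$. Treating a simple LCI as a new knapsack constraint yields the simple LCIs of *higher order* of Gu, Nemhauser, and Savelsbergh.[13] Zero coefficients stay zero in this process. We use two families of cuts:

- $\mathcal S$ consists of the simple LCIs of all orders.
- $\mathcal L\supseteq\mathcal S$ consists of all LCIs of $ax\le b$ and everything obtained from them by repeatedly taking simple LCIs.

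An LCI of the reduced constraint at a node can be lifted further to an LCI of $ax\le b$, so $\mathcal L$ also accounts for such local cuts.

For a family $\mathcal F$, consider trees that branch on single variables and have all of $\mathcal F$ in every linear program (LP). Let $\tau(\mathcal F)$ be the least number of leaves of such a tree in which each leaf LP is infeasible or has value below $z^*+1$. Clearly $\tau(\mathcal F)\le2^n$. By a *branch-and-cut algorithm based on* $\mathcal F$ we mean a deterministic algorithm that branches on variables, takes its cuts from $\mathcal F$, and fathoms by LP bounds. It evaluates at least $\tau(\mathcal F)$ nodes, whatever its selection rules and primal heuristics. A set of cuts *closes the gap* if adding it to the LP relaxation gives the value $z^*$.

Two kinds of negative results are known for LCIs. The first concerns tree size. Following the work of Jeroslow[16] and Chvátal[5] on branch-and-bound, Gu et al.[13] gave instances that need $2^{n/20}$ nodes with the cuts in $\mathcal S$. Hunsaker and Tovey[14] proved an exponential bound for random instances with simple LCIs. On these instances, good cuts of the permitted type do not exist.

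The second kind concerns a single step of the algorithm. Separation is NP-hard for cover inequalities,[17] simple LCIs,[13] and several related classes,[7] and Chen and Dai[3] showed that computing a non-simple LCI is NP-hard. These results do not say whether a cut that is hard to find is ever needed. Other cuts and some branching might replace it.

In this article, we show that such a cut can be needed, and that missing it can cost almost complete enumeration.

Hardness of finding short proofs is known for resolution (Atserias and Müller[1]) and for cutting planes (Göös et al.[12]). Gläser and Pfetsch[11] showed that the smallest branch-and-bound tree of a binary program is NP-hard to approximate within $2^{(1/2-\varepsilon)n}$. Cheng and Basu[4] showed that particular cut selection rules can lose an exponential factor, and Sharma[19] showed that tuning one Chvátal–Gomory cut for a collection of instances is NP-hard. These results use many constraints or many instances. Ours concern a single knapsack constraint with a known optimal solution.

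In Section 1, we show that it is NP-hard to distinguish instances whose gap is closed by one simple LCI from instances with $\tau(\mathcal S)\ge2^{n-n^\varepsilon}$.

In Section 2, the cover is given and the data are polynomially bounded. It remains NP-hard to distinguish instances whose gap is closed by simple LCIs of that cover from instances with $\tau(\mathcal S)\ge 2^{n^\gamma}$.

In Section 3, we prove the main result: even with polynomially bounded data, it is NP-hard to distinguish instances whose gap is closed by one LCI from instances with $\tau(\mathcal L)\ge2^{(1-\varepsilon)n}$.

Our reductions start from standard NP-complete problems,[10] whose instances we may assume to be sufficiently large.

## 1. Complexity of Choosing the Cover

In the first construction, light items can join heavy ones in a minimal cover only if the heavy ones solve a subset sum problem. This device appears in Gai and Zhang[8] and Ciccarelli et al.[6] We use it to control access to the cut that solves Jeroslow's instance.[16]

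**Theorem 1.** Fix ε > 0. Given a knapsack problem and an optimal solution, it is NP-hard to distinguish the following cases:

1. One simple LCI of the knapsack constraint closes the gap.
2. $\tau(\mathcal S)\ge2^{n-n^\varepsilon}$.

*Proof.* We reduce from SUBSET SUM: given positive integers $w_1,\dots,w_g\le W$, is there a set $Q$ with $w(Q)=W$?

Let $m=2k$ be a positive even integer, $n=g+m+1$, and $b=4mW+2m-1$. The items are:

- $g$ items with weights $4mw_i$ and profit 0;
- a set $U$ of $m$ items with weight 2 and profit 2;
- an item $B$ with weight $b-m-1$ and profit $2n+1$.

A feasible set containing $B$ has none of the first $g$ items and at most $k$ items of $U$. The optimal solutions are therefore the sets $\{B\}\cup Y$ with $Y\subseteq U$ and $|Y|=k$.

Suppose that $w(Q)=W$. Then $C=Q\cup U$ has weight $b+1$ and is a minimal cover. Lifting $B$ first gives $\alpha_B=|C|-1-k\le n$, so the resulting LCI implies

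$$\alpha_Bx_B+x(U)\le\alpha_B+k.$$

Twice this inequality, plus a nonnegative multiple of $x_B\le1$, is $cx\le z^*$.

Now suppose that there is no such $Q$. A feasible subset of the first $g$ items then weighs at most $4m(W-1)$. Hence every feasible set that avoids $B$ remains feasible when all of $U$ is added.

It follows that a minimal cover meeting $U$ consists of $B$ and $k+1$ items of $U$. Moreover, every simple LCI of the knapsack constraint is tight at a subset of its cover that avoids $B$. Items of $U$ outside the cover can be added to this subset, so their coefficients are 0. Thus every inequality in $\mathcal S$ has at most $k+1$ positive coefficients in $U$.

Consider a node that contains an optimal solution $\{B\}\cup Y$ and has at least one free item in $Y$ and two in $U\setminus Y$. Change these three coordinates to $1/2$. The resulting point $x^*$ satisfies the knapsack constraint and has value $z^*+1$.

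In $U$, the point $x^*$ has $k+2$ positive coordinates, each at least $1/2$, with sum $k+1/2$. Therefore $x^*(S)\le k$ whenever $S\subseteq U$ and $|S|\le k+1$. On the support of any inequality in $\mathcal S$, the point $x^*$ thus agrees with a convex combination of feasible sets. It satisfies all of $\mathcal S$, and the node is not a leaf.

Consequently, a leaf contains at most $k+1$ optimal solutions, and

$$\tau(\mathcal S)\ge\frac1{k+1}\binom{2k}{k}\ge\frac{2^m}{(m+1)^2}.\tag{1}$$

Taking $k=g^{\lceil2/\varepsilon\rceil}$ proves the theorem. ■

**Corollary 2.** Under the exponential time hypothesis, there is a δ > 0 with the following property. No branch-and-cut algorithm based on $\mathcal S$ runs in time $2^{\delta n}$, times a polynomial in the input length, on all instances whose gap is closed by one simple LCI.

*Proof.* By the sparsification lemma[15] and the usual reduction from 3-SAT, there is a $\delta_0\in(0,1)$ such that SUBSET SUM with $g$ numbers of $O(g)$ bits cannot be solved in time $O(2^{\delta_0g})$. Take $k=g$, so that $n=3g+1$, and let $\delta=\delta_0/4$.

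Run the supposed algorithm until its time bound expires. It finishes on yes-instances. By (1), it cannot finish on large no-instances. This decides SUBSET SUM too quickly. ■

## 2. Complexity of Choosing the Lifting Sequence

Theorem 1 uses large weights and a hidden cover. In this section, we remove both features at the cost of a smaller exponent. Here and in Section 3, the weights have the form

$$a_j=Mp_j+e_j.$$

We call $p_j$ the *size* of $j$ and $e_j$ its *surcharge*.

Let $G_0$ be a graph with ν vertices, and let $G$ be its Cartesian product with a triangle. If $G_0$ is 3-colorable, the cyclic shifts of a coloring partition the $3\nu$ vertices of $G$ into three independent sets. Otherwise $G$ has no independent set of ν vertices, so each vertex cover has at least $2\nu+1$ vertices.

Take $\nu+1$ disjoint copies of $G$ and number their vertices $1,\dots,r$. Put

$$k=7(2\nu+1)^2,\qquad R=kr^5+1,\qquad H=2(\nu+1)R^5,\qquad v_i=(\nu+1)\sum_{s=0}^4i^sR^s.$$

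For each vertex $i$, create $k$ *vertex items* of size $v_i$. For each edge $ij$, create one *edge item* of size $H-k(v_i+v_j)$. These are the *graph items*, and each has surcharge equal to its size. Let $Q_{ij}$ consist of the item of edge $ij$ and the $2k$ items of its ends.

Let β be four times the total size of the graph items. Add $2\beta$ *units* of size 1. Of these, $\beta+1-H+\nu$ are *light* and have surcharge 0, and the others have surcharge $H+1$. Set

$$M=2e(N),\qquad b=(\beta+1)M+H.$$

The profit is $3kp_j-2$ for a vertex item and $3kp_j$ for every other item. Both $n$ and the data are bounded by a polynomial in ν.

**Proposition 3.** Every set of size at most β is feasible. The only other feasible sets consist of some $Q_{ij}$ and $\beta+1-H$ light units.

*Proof.* By the choice of $M$, sets of size at most β are feasible and sets of size at least $\beta+2$ are not. A set of size $\beta+1$ is feasible exactly when all its units are light and its graph items have total size at most $H$. The supply of light units forces this total to be at least $H-\nu$. Since it is a multiple of $\nu+1$, it equals $H$.

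All vertex items together have size less than $H/2$, while each edge item has size greater than $H/2$. So the set contains exactly one edge item, say that of $ij$. Let $m_h\le k$ be the number of its items belonging to vertex $h$. Divide the sizes by $\nu+1$ and compare digits in base $R$. No carries occur, so

$$\sum_hm_hh^s=k(i^s+j^s),\qquad s=0,\dots,4.$$

As in the proof that cyclic polytopes are neighborly,[9] we obtain $\sum_hm_h(h-i)^2(h-j)^2=0$. Hence $m_h=0$ for $h\ne i,j$, and $m_i=m_j=k$. ■

A feasible set of size $\beta+1$ has profit $3k(\beta+1)-4k$. Thus $z^*=3k\beta$, attained by any β units. Any $\beta+1$ units form a minimal cover, and we fix one such cover $C$.

**Proposition 4.** If $G_0$ is 3-colorable, then $3k$ simple LCIs of $C$ close the gap.

*Proof.* Partition the $r$ vertices into three independent sets. For each of these sets $I$ and each $h\in\{1,\dots,k\}$, let $T$ contain the $h$th item of every vertex outside $I$. Then $T$ meets every $Q_{ij}$, so $px\le\beta$ is valid when the variables of $T$ are zero.

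Lift the cover inequality of $C$ with $T$ last. An item $j\notin C$ together with $\beta-p_j$ members of $C$ is feasible. This shows that $\alpha_j\le p_j$ for all $j$, and it supplies witnesses showing that $\alpha_j=p_j$ for $j\notin T$.

If $j\in T$, the other items of a feasible set containing $j$ have total size at most $\beta+1-p_j$. Hence $\alpha_j\ge p_j-1$.

Each vertex item lies in exactly two of the $3k$ sets $T$. The sum of the corresponding LCIs therefore dominates $cx\le3k\beta$. ■

**Proposition 5.** If $G_0$ is not 3-colorable, then the LP with all of $\mathcal S$ has value at least $z^*+1$ at every node of depth at most ν.

*Proof.* No feasible set has more than β items, so simple LCIs of the knapsack constraint have right-hand side at most β. A minimal cover of an inequality with nonnegative integer coefficients and right-hand side $\alpha_0$ has at most $\alpha_0+1$ items. Hence every member of $\mathcal S$ has right-hand side at most β.

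At the given node, some copy of $G$ has no fixed item. Let $A$ be the set of its graph items, and let $U$ be the set of free units. For $y\in[0,1]^A$, define $x(y)$ as follows. It respects the fixings, equals $y$ on $A$, and vanishes on the other free graph items. On $U$ it takes the constant value that gives $p\,x(y)=\beta$. This constant lies in $[1/4,3/4]$.

If $y$ is integral, then $x(y)$ is the mean of a random feasible set of size β whose free units are chosen uniformly.

Let ξ be $1/16$ on the edge items of $A$ and $1/(16(2\nu+1))$ on its vertex items. Obtain $x^*$ from $x(\xi)$ by adding $1/(16|U|)$ to every coordinate in $U$. Then $ax^*\le(\beta+1/16)M+M/2\le b$, and

$$cx^*-z^*\ \ge\ \frac{3k}{16}-\frac{6\nu k}{16(2\nu+1)}-2\nu\ =\ \frac{21(2\nu+1)}{16}-2\nu\ \ge\ 1.$$

It remains to show that $x^*$ satisfies each inequality $\alpha x\le\alpha_0$ in $\mathcal S$. Let $\sigma(y)$ be its slack at $x(y)$. The function σ is affine and nonnegative on $[0,1]^A$. Since $2\xi$ lies in this cube, $\sigma(\xi)\ge\sigma(0)/2$.

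If α vanishes on $U$, the slack at $x^*$ is $\sigma(\xi)\ge0$. Otherwise it suffices to prove that $\sigma(\xi)\ge1/16$. Indeed, any β units are feasible, so the mean coefficient on $U$ is at most $\alpha_0/\beta\le1$.

*Case 1: $\alpha_i<\alpha_j$ for some $i,j\in U$.* A set of size β that contains $i$ but not $j$ has slack at least 1, because the two items can be exchanged. The random set representing $x(0)$ has this property with probability at least $\frac14\cdot\frac34$. Hence $\sigma(\xi)\ge3/32$.

*Case 2: α equals 1 throughout $U$.* Then $\sigma(0)$ is an integer, and we are done unless it is 0. In that case

$$\sigma(y)=\sum_{j\in A}(p_j-\alpha_j)y_j,$$

and the coefficients $p_j-\alpha_j$ are nonnegative integers.

At least $\beta+1-H$ light units are free. With these, each $Q_{ij}\subseteq A$ extends to a feasible set of size $\beta+1$. Because $\alpha_0\le\beta$, the set $T=\{j\in A:\alpha_j<p_j\}$ must meet each such $Q_{ij}$. So $T$ contains an edge item or at least $2\nu+1$ vertex items. In either event $\sigma(\xi)\ge1/16$. ■

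Proposition 5 gives $\tau(\mathcal S)\ge2^{\nu+1}$. Since $n$ is polynomial in ν, we have proved the following.

**Theorem 6.** There is a constant γ > 0 for which the following cases are strongly NP-hard to distinguish, given a knapsack problem, an optimal solution, and a minimal cover $C$:

1. The simple LCIs of $C$ close the gap.
2. $\tau(\mathcal S)\ge2^{n^\gamma}$.

Note that the point $x^*$ at the root can be constructed without knowing whether $G_0$ is 3-colorable. It violates a simple LCI of $C$ if $G_0$ is colorable, and it violates no simple LCI otherwise. The separation problems in Theorems 3 and 4 of Gu et al.[13] are therefore NP-hard in the strong sense.

## 3. Branch-and-Cut Based on General LCIs

Lifting down makes the cuts much stronger. For example, every instance of Section 1 has its gap closed by one LCI with $C_2=\{B\}$.

We now exploit a limitation shared by all lifting sequences: the coefficients start at 1 and can grow only gradually. Our instances have two gaps in the range of item sizes. To cross the first, a useful LCI must reduce its coefficients on a vertex cover. To cross the second, it needs that vertex cover to be small.

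List the variables of an LCI with $C_1$ first and the others in lifting order. The next proposition records the first steps of the Fibonacci growth that also underlies the construction of Chen and Dai.[3]

**Proposition 7.** A coefficient preceded by at most four positive coefficients is at most 3. A coefficient preceded by at most five is at most 5.

*Proof.* Coefficients in $C_1$ equal 1. During lifting, let $R$ be the current right-hand side and $E$ the sum of the current coefficients minus $R$. A coefficient obtained by lifting up is at most $R$ and is added to $E$. One obtained by lifting down is at most $E$ and is added to $R$.

The seed has $(R,E)=(|C_1|-1,1)$, which arises from $(1,1)$ by $|C_1|-2$ steps of the second type. Thus the unordered pair is $\{1,1\}$ after two positive coefficients and $\{2,1\}$ after three. After four it is $\{3,1\}$, $\{2,2\}$, or $\{3,2\}$. After five, both entries are at most 5. ■

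We reduce from VERTEX COVER. Let $G$ have vertices $1,\dots,\nu$, let $\kappa\le\nu$ be the threshold, and let $g$ be the number of vertices plus edges. By taking seven disjoint copies, we may assume that $g-\kappa\ge7$ and that a minimum vertex cover has at most κ or at least $\kappa+7$ vertices.

We encode $G$ by a Sidon sequence, as Caprara et al.[2] do for knapsack interdiction. Give vertex $i$ the offset

$$\delta_i=3\nu^3+2\nu i^2+i,$$

and give edge $ij$ the offset $-\delta_i-\delta_j$. We have $3\nu^3<\delta_i\le6\nu^3$. For $i\neq j$, the sum $\delta_i+\delta_j$ determines $i+j$ and $i^2+j^2$, and hence $\{i,j\}$. So three distinct vertices or edges have offsets summing to zero exactly when they are an edge and its two ends. We call these three an *edge triple*.

Fix an integer $\ell\ge2$. Let $D$ be the least multiple of $5\cdot\ell!$ that exceeds $\ell\cdot\ell!$ plus the sum of the absolute values of all offsets. In particular, $D\ge10$. Put

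$$L=(g-\kappa-1)D,\qquad q_i=L+1+i\cdot\ell!\quad(i=1,\dots,\ell),\qquad S=\sum_iq_i,$$

$$k=2L,\qquad m=2k^2,\qquad\beta=k^2S,\qquad\Lambda=3D/5+4.$$

Then $6D\le L<q_i\le L+D$. The $q_i$ are pairwise coprime, because a prime dividing a difference of two of them is at most ℓ, and every $q_i$ is 1 modulo such a prime.

The items are as follows, with $\theta=4n^4L$.

| Items | Sizes | Surcharge | Profit |
|---|---|---|---|
| one item $o$ | 0 | Λ | $\theta+1$ |
| Λ *helpers* | 1, 1, 2, 3, and $3D/5$ of size 5 | 1 | 0 |
| $g$ *graph items* | $D$ plus the offset | 0 | 0 |
| $k+1$ *anchors* | one of size $L$, one of size $kS+1-3D-L$, and $k-1$ of size $kS$ | $-2\Lambda$ | 0 |
| ℓ classes of $m$ *main items* | $q_i$ in class $i$ | 0 | $\theta q_i$ |

Finally, set

$$M=4\sum_j|e_j|,\qquad b=(\beta+1)M-2\Lambda(k+1)+\Lambda.$$

We will use these consequences of the definitions:

- The anchors have total size $\beta+1-3D$, and the helpers have total size $3D+7$.
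- Any $h$ graph items have total size strictly between $(h-1)D$ and $(h+1)D$.
- Exactly five items have size less than 5, and no item has size above $kS$.
- $\ell m\le n\le\ell m+2k\le\beta$, and all data are polynomially bounded.

**Proposition 8.** Sets of size at most β are feasible, and sets of size at least $\beta+2$ are not. A set of size $\beta+1$ is feasible if and only if it contains all anchors and either avoids $o$ or consists of the anchors, $o$, and an edge triple. A feasible set of size $\beta+1$ contains no main item.

*Proof.* The first sentence follows from the choice of $M$. A set $X$ of size $\beta+1$ is feasible exactly when $e(X)\le-2\Lambda(k+1)+\Lambda$. This means that $X$ contains every anchor and does not contain both $o$ and a helper.

The items of $X$ other than the anchors then have total size $3D<L$, so none is a main item. A set of graph items has size $3D$ exactly when it is an edge triple. ■

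Call a set *balanced* if it consists of $o$ and exactly half of each main class. Balanced sets have size β. By Proposition 8 they are optimal, and $z^*=\theta(\beta+1)+1$.

**Proposition 9.** If $G$ has a vertex cover $T$ with $|T|\le\kappa$, then one LCI closes the gap.

*Proof.* Regard $T$ as a set of graph items. When its variables are zero, Proposition 8 shows that

$$x_o+px\le\beta+1\tag{2}$$

is valid. We give a lifting sequence that produces (2).

Let $h_2,h_3,h_5$ be helpers of sizes 2, 3, and 5. Let $C_1$ consist of $o$ and the two helpers of size 1. Let $C_2$ consist of the anchors, $h_3$, and all helpers of size 5 except $h_5$. Then $p(C_2)=\beta-1$. By Proposition 8, $C_1\cup C_2$ is a minimal cover, and (2) restricts to the seed $x(C_1)\le2$.

First lift $h_2$ up, $h_3$ down, and $h_5$ up. The respective witnesses are

$$C_2\cup\{h_2\},\qquad(C_2\setminus\{h_3\})\cup C_1\cup\{h_2\},\qquad(C_2\setminus\{h_3\})\cup\{h_5\}.$$

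From now on, let $r$ be β minus the size of the items still fixed at 1, and let $r+r'$ be the total size of the items no longer fixed. At present $(r,r')=(4,8)$, and subsets of the latter items attain every size from 0 to $r+r'$. As long as this last property holds, two steps are available:

- An item fixed at 0 with $p_j\le r$ can be lifted up, which adds $p_j$ to $r'$.
- An item fixed at 1 with $p_j\le r'$ can be lifted down, which adds $p_j$ to $r$.

For a witness, use $o$ and unfixed items of total size $r-p_j$ or $r+p_j$, respectively. The whole set then has size β and is tight for (2). Both steps preserve the property, since $p_j\le r+r'$.

Continue in the following order.

1. Lift down the helpers of size 5 in $C_2$. Now $r=3D-1$.
2. Lift up the graph items outside $T$, each of size less than $2D$. There are at least $g-\kappa$ of them, so now $r'>L$.
3. Lift down the anchor of size $L$. Now $r=L+3D-1$.
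4. Lift up all main items. Now $r'\ge2\beta$.
5. Lift down the other anchors.

This gives (2). Lifting $T$ up adds only nonnegative coefficients. Multiplying the resulting LCI by θ and adding $x_o\le1$ shows that $cx\le z^*$. ■

Let $t=3\ell k$, and consider a node that contains a balanced set $X^0$. Call a main class *open* if it has at least $t$ free items in $X^0$ and at least $t$ free items outside $X^0$. This property is the same for every balanced set in the node.

**Proposition 10.** Suppose that every vertex cover of $G$ has at least $\kappa+7$ vertices. If a node contains a balanced set and has two open classes, then its LP with all of $\mathcal L$ has value at least $z^*+1$.

*Proof.* Let $X^0$ be the balanced set, and let $q,q'$ be the sizes in two open classes. From each of the two classes choose $t$ free items in $X^0$ and $t$ outside it. Call the set of these $4t$ items $F$.

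*Step 1: a fractional point.* Let $\mathcal O$ consist of the following optimal solutions in the node:

- $X^0$;
- the $2t^2$ sets obtained from $X^0$ by replacing one item of $F$ with another of the same class;
- one set obtained from $X^0$ by replacing $q'$ items of size $q$ with $q$ items of size $q'$, all from $F$.

Then $|\mathcal O|\le n^2$. Choose $j^*\in F\setminus X^0$ of size $q$. Obtain $x^*$ from the average of $\mathcal O$ by adding $1/\theta$ to coordinate $j^*$.

This point lies in the unit cube, respects the fixings, and has value $z^*+q$. Its weight is $\beta M+\Lambda+Mq/\theta\le(\beta+3/4)M\le b$.

Take any inequality $\alpha x\le\alpha_0$ in $\mathcal L$. Let the integer $s\ge0$ be its largest slack on $\mathcal O$, and put $K=\alpha_{j^*}/q$. Its slack at $x^*$ is at least $s/n^2-Kq/\theta$. Since $q\le2L$, it suffices to prove that

$$K\le2n^2s.\tag{3}$$

*Step 2: comparing α with $Kp$.* Define $d_j=\alpha_j-Kp_j$ for $j\in X^0$, and $d_j=Kp_j-\alpha_j$ otherwise. For every set $X$,

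$$\alpha_0-\alpha(X)=\alpha_0-\alpha(X^0)+K(\beta-p(X))+d(X\triangle X^0).\tag{4}$$

The single replacements show that two items of $F$ in the same class have coefficients differing by at most $2s$. In the last member of $\mathcal O$, the mean coefficient of the added items is therefore within $(s+2sq')/q\le5s$ of $Kq'$. Hence $|d_j|\le7s$ for $j\in F$.

Every integer of absolute value at most $kS$ can be written as $uq+u'q'$ with integers $0\le u'<q\le t$ and $|u|\le kS/q+q'\le t$. So, for any $j\notin F$, we can change the status of $j$ in $X^0$ and restore size β by changing at most $2t$ items of $F$. The resulting set is feasible, and (4) gives $d_j\ge-s-14ts$. Since $4t\le n$,

$$d_j\ge-4ns\qquad\text{for all }j.\tag{5}$$

If $s=0$, then $Kq$ and $Kq'$ are integers. In that case $K$ and all $d_j$ are nonnegative integers.

*Step 3: simple LCIs of any order.* These have $\alpha_0<n$. If $s\ge1$, then $K\le\alpha_{j^*}\le\alpha_0$ gives (3). If $s=0$, then $K\beta\le\alpha(X^0)<n\le\beta$, so $K=0$.

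We may now assume that the inequality is an LCI of the knapsack constraint.

*Step 4: the first gap in the sizes.* The LCI defines a facet other than a variable bound. Thus, for each $j$, some tight feasible set $X$ has $j\in X\triangle X^0$. Since $p(X)\le\beta+1$, equations (4) and (5) give $d_j\le K+4n^2s$. Together with (5), this yields

$$\alpha_j\ge K(p_j-1)-4n^2s\qquad\text{for all }j.\tag{6}$$

Let $f$ be the first item of size at least 5 in the list of variables. At most five items precede it, so Proposition 7 and (6) give

$$4K-4n^2s\le\alpha_f\le5.$$

This proves (3) unless $s=0$ and $K=1$. We assume these values and derive a contradiction.

Now $\alpha_f\ge4$. By Proposition 7, all five items of size less than 5 have positive coefficients. In particular, $d_o=\alpha_o\ge1$. By (4), every tight feasible set satisfies

$$d(X\triangle X^0)=p(X)-\beta\in\{0,1\}.\tag{7}$$

Choose a tight feasible set $X$ that avoids $o$. By (7), it has size $\beta+1$, and $d$ vanishes on $(X\triangle X^0)\setminus\{o\}$. By Proposition 8, $X$ contains every anchor and no main item. So $d$ vanishes on the anchors and on the main items of $X^0$.

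For an edge triple Δ, apply (4) to the feasible set formed by the anchors, $o$, and Δ. Its slack is $d(\Delta)-1$, so $d(\Delta)\ge1$. The set $T$ of graph items with $d_j\ge1$ therefore meets every edge triple. Replacing each edge in $T$ by one of its ends gives a vertex cover. Hence $|T|\ge\kappa+7$.

*Step 5: the second gap in the sizes.* By (7), a tight feasible set contains at most one item of $T$, and hence at most $g-\kappa-6$ graph items. Its helpers and graph items together have size less than

$$(3D+7)+(g-\kappa-5)D=L-D+7<L-1.\tag{8}$$

Call the anchors and main items *large*. They have size at least $L$, so by (6) none belongs to $C_1$. Let $j$ be the first large item to be lifted.

Compare a witness for $j$ with $(C_1\cup C_2)\setminus\{i\}$, where $i\in C_1$. Both sets are tight and feasible, so by (7) their sizes differ by at most 1. They contain the same large items, except that exactly one of them contains $j$. The helpers and graph items of the other set must therefore have total size at least $L-1$. This contradicts (8). ■

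We can now prove the main result.

**Theorem 11.** Fix ε > 0. Given a knapsack problem and an optimal solution, it is strongly NP-hard to distinguish the following cases:

1. One LCI of the knapsack constraint closes the gap.
2. $\tau(\mathcal L)\ge2^{(1-\varepsilon)n}$.

*Proof.* Use the construction above with $\ell>\max\{1,2/\varepsilon\}$. It takes polynomial time. If $G$ has a vertex cover of at most κ vertices, Proposition 9 gives the first case.

Otherwise, by Proposition 10, a leaf containing a balanced set has at most one open class. Within such a leaf, the part of a balanced set in a class that is not open can be chosen in at most $m^t$ ways. So each leaf contains at most $2^mm^{t\ell}$ balanced sets.

There are $\binom{m}{m/2}^\ell\ge2^{m\ell}/(m+1)^\ell$ balanced sets in all. Since $m=2k^2$, $t=3\ell k$, and $n\le\ell m+2k$,

$$\log_2\tau(\mathcal L)\ge(\ell-1)m-O(\ell^2k\log k)=\left(1-\frac1\ell-o(1)\right)n.$$

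For large graphs this is at least $(1-\varepsilon)n$. ■

**Corollary 12.** Unless P = NP, no branch-and-cut algorithm based on $\mathcal L$ runs in pseudopolynomial time on all instances whose gap is closed by one LCI, even if it is given an optimal solution.

*Proof.* On the instances of Theorem 11, the time bound is polynomial in $n$. The algorithm meets it in the first case and, for large $n$, cannot meet it in the second. ■

Note that dynamic programming solves the instances of Theorem 11 in polynomial time, and it also computes the LCI of any given seed and sequence. The obstacle is choosing the seed and the sequence. Since $\tau(\mathcal L)\le2^n$, the constant in the exponent cannot be raised above 1.

Our bounds do not cover branching on general disjunctions, Chvátal–Gomory cuts, or non-simple LCIs derived from earlier cuts. We also do not know whether the exponent $n^\gamma$ in Theorem 6 can be made linear.
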